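# On Stochastic Optimization and Statistical Learning by Positive Kernel Expansions without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample average approximation over decision rules that are nonnegative combinations of Gaussian kernel functions centered at the $m$ observations, plus one offset term of arbitrary sign. No penalty, norm bound or shrinking kernel width is used. These rules have more coefficients than there are observations, and they become dense as $m$ grows. Nevertheless, under mild conditions, the risk of the truncated minimizers converges with probability one to the infimum over all measurable rules. On a cube, the worst-case mean error for smooth optimal rules is exactly of order $m^{-1/4}$. On the whole space, for a class of exponentially tailed distributions, we obtain the order $m^{-1/2}$ up to logarithms.

**Keywords:** stochastic optimization, decision rule, Gaussian kernel, sign constraints, self-regularization, positive cubature, strong consistency.

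## 1. Introduction

A decision rule prescribes an action for every observed situation. When the distribution of situations is known only through a sample, one minimizes the average cost over a class of rules. A class rich enough to approximate every rule can usually fit the noise too, so its complexity has to be controlled.

Norkin and Keyzer (2009) do this by Tikhonov regularization in a Reproducing Kernel Hilbert Space (RKHS). They give a rule for decreasing the regularization parameter which ensures almost sure convergence and a mean error of order $m^{-1/4}$, up to a logarithm. Later work sharpens and extends such results; see Combettes *et al.* (2018) and Bertsimas and Koduri (2022). Early stopping can replace the penalty (Schölpple *et al.*, 2026). Simply deleting the penalty gives interpolation, which can be inconsistent (Rakhlin and Zhai, 2019).

Norkin and Keyzer also prove a proposition which their convergence analysis never uses: on *nonnegative* combinations of kernel functions, the uniform norm controls the RKHS norm. This suggests a question. Can the signs of the coefficients do all the work of regularization, while the method still approximates arbitrary rules?

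Sign constraints are known to regularize sparse linear regression with a nonnegative true coefficient vector (Slawski and Hein, 2013; Meinshausen, 2013). They also regularize maximum likelihood for Gaussian mixtures (Polyanskiy and Wu, 2020; Han *et al.*, 2026). These are the closest results, but in them positivity is a modelling assumption that restricts what can be learned. In another direction, the Hilbert kernel estimate of Devroye *et al.* (1998) has no smoothing parameter and is weakly consistent when the inputs have a density and the responses are bounded. It is a local average for the conditional mean and does not minimize a general cost.

We answer the question affirmatively for the Gaussian kernel of fixed width. A single offset term makes the nonnegative expansions dense, and plain sample average minimization over them is still strongly consistent. To our knowledge, this is the first such result for noisy problems. The reason is geometric. Rapid oscillation requires the positive terms to cancel a large offset very accurately, so they must form a positive cubature formula of high degree. A random sample has holes, and holes limit that degree.

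Section 2 introduces the expansions. Section 3 states the optimization problem and a bound on the coefficients. Section 4 gives consistency and rates, Section 5 treats regression and classification, and Section 6 summarizes. The proofs are in the Appendix.

## 2. Positive Kernel Expansions

PROPOSITION 1 (Norkin and Keyzer, 2009, Proposition 5 and its proof). *Let a kernel satisfy $0<\varepsilon\le k\le K^2$, and let $f=\sum_j\alpha_jk(\cdot,x_j)$ with $\alpha_j\ge0$. Then $\sum_j\alpha_j\le\|f\|_\infty/\varepsilon$ and $\|f\|_k\le(K/\varepsilon)\|f\|_\infty$.*

Such expansions alone approximate few functions, so we enlarge them by one dimension. From now on
$$k(x,y)=e^{-|x-y|^2/2}=w(x)w(y)e^{\langle x,y\rangle},\qquad w(x)=e^{-|x|^2/2},\qquad x,y\in\mathbb R^n,$$
and $H_k$ is the RKHS of $k$. Let $G$ be either $\mathbb R^n$ or a compact set of positive volume, and put
$$g(x)=\int_Gk(x,y)\,dy.$$
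For $G=\mathbb R^n$ the function $g$ is constant, so the offset below is an ordinary intercept.

DEFINITION 1. The *positive expansions with offset* at points $x_1,\dots,x_m$ form the cone
$$F_m=\Big\{\sum_{j=1}^m\alpha_jk(\cdot,x_j)+b\,g:\ \alpha_j\ge0,\ b\in\mathbb R\Big\}.\tag{1}$$

We write $\Pi_D$ for the polynomials of total degree at most $D$, and $|p|_1$ for the sum of the absolute values of the coefficients of $p$. The ball $\{|x|\le r\}$ is denoted by $B_r$.

## 3. Stochastic Optimization without Regularization

Let $\omega=(x,z)$ have distribution $P$. The component $x\in\mathbb R^n$, with distribution $P_x$, is seen before the decision is taken. The component $z$ may be absent. Put
$$R(f)=E\,c(\omega,f(x)),\qquad R^*=\inf\{R(f):f\text{ measurable}\}.$$

ASSUMPTION A (distribution). $P_x$ has a nonzero absolutely continuous component, and its support contains $G$.

Thus one can take $G=\mathbb R^n$ if the support is the whole space. Any closed ball inside the support is also admissible.

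ASSUMPTION B (cost).

(i) The function $c\ge0$ is measurable, $c(\cdot,0)$ is bounded, and $c(\omega,\cdot)$ is Lipschitz on each bounded interval, uniformly in $\omega$.

(ii) There are $M,\kappa>0$ such that $c(\omega,t)\ge c(\omega,\bar t)+\kappa|t-\bar t|$, where $\bar t=\max\{-M,\min\{t,M\}\}$.

Given independent observations $\omega_i=(x_i,z_i)$, we solve
$$R_m(f)=\frac1m\sum_{i=1}^mc(\omega_i,f(x_i))\to\min_{f\in F_m}.\tag{2}$$
The vectors $(f(x_i))_{i\le m}$ form a closed polyhedral cone, on which the objective is continuous and coercive. Hence a solution exists. We let $f_m$ be **any** solution, chosen measurably when expectations are taken.

The rule that is applied is the truncation $\bar f_m$, as is customary for support vector machines (Steinwart and Christmann, 2008). Truncation plays no part in (2).

Below, $C$ and $\eta$ denote positive constants that may change from line to line. They may depend on $n$, $G$, $P_x$, the bounds in Assumption B and a comparison rule $f^*$, but not on $m$.

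**Theorem 1** (bound on the coefficients). *Under Assumptions A and B there are integers $N_m$ with $N_m^n=o(m)$, and $N_m^n=O(m/\ln m)$ for compact $G$, such that the following holds with probability one.*

*(a) For all large $m$, every expansion $f$ in (1) satisfies*
$$\sum_j\alpha_j+|b|\le(CN_m)^{N_m}\max_i|f(x_i)|.\tag{3}$$

*(b) For each $r$ and all large $m$, the solution $f_m$ is uniformly within $1/m$ on $B_r$ of an element of $w\Pi_{3N_m}$. It is also within $2/m$ there of an element of $F_m$ with $O(N_m^n)$ nonzero coefficients.*

Inequality (3) is the form in which Proposition 1 survives the offset. Its constant is large, but it leaves only $o(m)$ effective degrees of freedom.

## 4. Strong Consistency and Rates of Convergence

**Theorem 2** (strong consistency). *Under Assumptions A and B, with probability one,*
$$\lim_{m\to\infty}R(\bar f_m)=\lim_{m\to\infty}R_m(f_m)=R^*.$$

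The theorem needs no convexity of the cost and no regularity of an optimal rule. It also shows that the optimal value of (2) consistently estimates $R^*$.

The choice of kernel matters. Take instead $k(x,y)=e^{-|x-y|}$, with $x$ uniform on $G=[0,1]$. The cardinal functions $\ell_j$ of kernel interpolation at the sample are nonnegative, so $\alpha_j=\int_G\ell_j>0$. Consider
$$f_0(x)=\sum_j\alpha_jk(x,x_j)-g(x)=-\int_G\Big[k(x,y)-\sum_j\ell_j(y)k(x,x_j)\Big]dy.$$
The bracket is the covariance of an Ornstein–Uhlenbeck process conditioned on its values at the sample. It is positive when $x,y$ lie in the same open gap and zero otherwise. Thus $f_0$ vanishes on the sample and is negative elsewhere.

Adding a large multiple of $f_0$ to any kernel interpolant therefore gives an interpolant in $F_m$. As the multiple grows, its truncation tends to $-M$ almost everywhere. So for this kernel Theorem 2 fails, already for $c=|z-t|$.

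We return to the Gaussian kernel and denote expectation over the sample by $E_m$.

**Theorem 3** (exact rate on a cube). *Let $G=[0,1]^n$, and let $P_x$ be supported on $G$ with a density bounded above and away from zero.*

*(a) Under Assumption B, for every $f^*$ in the Hölder class $C^s(G)$, $s>0$,*
$$E_mR(\bar f_m)\le R(f^*)+C\,m^{-\min\{1/4,\ s/(2n)\}}.$$

*(b) There is $\eta_*>0$ with the following property. Let $x$ be uniform, let $z\in\{-1,1\}$ be independent of $x$ with mean $\eta_*m^{-1/4}$, and let $c=|z-t|$, $M=1$. Then $f^*\equiv1$ is optimal, and $E_mR(\bar f_m)-R^*\ge\eta\,m^{-1/4}$ for all large $m$.*

For optimal rules of smoothness $s\ge n/2$, the worst-case order is therefore exactly $m^{-1/4}$ in every dimension. This is the order in the bound of Norkin and Keyzer, without the logarithm and without requiring $f^*\in H_k$. On the whole space the method can be faster.

**Theorem 4** (rate and uniform convergence with an intercept). *Let $G=\mathbb R^n$. Suppose that $P_x$ has a density whose logarithm is Lipschitz, and that $Ee^{a|x|}<\infty$ for some $a>0$. Let Assumption B hold with one Lipschitz constant on all of $\mathbb R$, and let $f^*\in H_k$.*

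*(a) With probability at least $1-Cm^{-2}$,*
$$R(\bar f_m)\le R(f^*)+C(\ln m)^{4n+1}m^{-1/2}.$$

*(b) Suppose also that $\|f^*\|_\infty<M$ and that, for some $\lambda>0$, all measurable rules with $|f|\le M$ satisfy $R(f)-R(f^*)\ge\eta\,(E|f(x)-f^*(x)|)^{\lambda}$. Then, with probability one, $f_m\to f^*$ uniformly on bounded sets.*

No method improves on the order $m^{-1/2}$ uniformly over these problems. This follows from the usual two-point argument, with $c=|z-t|$, $z=\pm k(x,0)$ and signs of mean $\pm m^{-1/2}$.

## 5. Applications to Statistical Learning

### 5.1. Regression

Let $|z|\le M-1$. The quadratic loss and the quantile losses satisfy Assumption B. For the quadratic loss, (2) is a nonnegative least squares problem with one free variable. Under Assumption A, Theorem 2 gives $\bar f_m\to E[z\mid x]$ in $L_2(P_x)$ with probability one.

For a quantile loss, (2) is a linear program. The growth condition in Theorem 4(b) holds with $\lambda=2$ when the conditional density of $z$ is uniformly bounded below in a fixed neighbourhood of the quantile $f^*(x)$.

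### 5.2. Binary Classification

Let $z\in\{0,1\}$ and $c=|z-t|$, and predict $1$ when $f_m(x)>1/2$. Truncation at $M=1$ does not change this classifier. Its excess misclassification probability is at most $2(R(\bar f_m)-R^*)$; compare Norkin and Keyzer (2009, Section 5.2). Hence the linear program
$$\sum_{i=1}^m\Big|z_i-b-\sum_{j=1}^m\alpha_je^{-|x_i-x_j|^2/2}\Big|\to\min_{\alpha\ge0,\ b\in\mathbb R}$$
attains the Bayes risk in the limit, with probability one, whenever $x$ has a positive density on $\mathbb R^n$. The label noise is arbitrary.

## 6. Conclusions

For the Gaussian kernel, nonnegative coefficients and one free offset can replace Tikhonov regularization. The holes in the sample determine an effective polynomial degree. This degree tends to infinity, while the corresponding dimension remains $o(m)$.

The results concern exact arithmetic, and the coefficients may be very large. We have not treated numerical conditioning, purely singular distributions, or the risk of the untruncated rule.

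## Appendix: Proofs

Several ideas are borrowed. Bounding the degree of a positive cubature formula by a polynomial that changes sign at a hole is classical; see Yudin (1995). Mhaskar *et al.* (2001) obtain positive cubature from $L_1$ sampling inequalities by duality. For random nodes, see Hayakawa *et al.* (2023) and Neumayer *et al.* (2026). Gaussian expansions are reduced to finitely many moments, or to weighted polynomials, in Ghosal and van der Vaart (2001) and Mhaskar (2004).

Throughout, $m$ is large and $\nu_r=\#\{j\le m:|x_j|>r\}$. Constants do not depend on $N$, $D$ or $r$.

### A1. Bounds on the Coefficients

DEFINITION 2. Fix a sufficiently large constant $A$. An integer $N$ is *separating* if some $q\in\Pi_N$ satisfies
$$q(x_j)\ge0\quad(j\le m),\qquad\int_Gq\,w\,dy\le-1,\qquad|q|_1\le A^N.$$

Every integer larger than a separating one is also separating.

For odd $D$, let $T_D$ be the Chebyshev polynomial and define
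$$\psi_D(t^2)=\big(T_D(t)/(Dt)\big)^{2n+4}.$$
Then $\psi_D$ is a nonnegative polynomial of degree $(n+2)(D-1)$, with $|\psi_D|_1\le C^D$. Since $|T_D(t)|=|\sin(D\arcsin t)|$ on $[0,1]$,
$$\psi_D(t^2)\le\min\{1,(Dt)^{-2n-4}\}\ \text{ on }[0,1],\qquad\psi_D(t^2)\ge(2/\pi)^{2n+4}\ \text{ on }[0,1/D].\tag{4}$$

**Lemma 1** (separating degrees).

*(a) If $G$ is compact, then $\lceil C(m/\ln m)^{1/n}\rceil$ is separating with probability at least $1-m^{-2}$.*

*(b) In the setting of Theorem 3, $\Pr\{N\text{ is not separating}\}\le CmN^{-2n}$.*

*(c) If $G=\mathbb R^n$, then $\lceil C(r^2+\nu_r^{1/n})\rceil$ is separating for every sample and every $r\ge1$.*

*Proof.* First let $G$ be compact. Suppose $\ell\in\Pi_2$ satisfies $0\le\ell\le1$ on $G$ and $|\ell|_1\le C$. Put $v(t)=\operatorname{vol}\{y\in G:\ell(y)\le t^2\}$. Suppose that, for some $\sigma\in\{n,2n\}$,
$$v(t)\le Ct^\sigma\quad(t>0),\qquad v(1/D)\ge\eta D^{-\sigma}.$$
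Using (4) and splitting $G$ at the levels $\sqrt\ell=2^i/D$, we get
$$\int_G\psi_D(\ell)w\ge\eta D^{-\sigma},\qquad\int_G\ell\,\psi_D(\ell)w\le CD^{-\sigma-2}\sum_{i\ge0}2^{i(\sigma-2n-2)}\le CD^{-\sigma-2}.$$
Hence, for a large constant $\theta$, the polynomial
$$q=D^{\sigma+2}(\ell-\theta^2/D^2)\,\psi_D(\ell)$$
has $\int_Gqw\le-1$. Its degree is at most $(2n+4)D$, and $|q|_1\le C^D$ because $|\cdot|_1$ is submultiplicative. Thus
$$\min_j\ell(x_j)\ge\theta^2/D^2\quad\Longrightarrow\quad(2n+4)D\text{ is separating}.\tag{5}$$

(a) By the Lebesgue differentiation theorem for measures, there are a constant $K$ and a set $G_0\subset G$ of positive volume such that
$$P_x(a+B_r)\le Kr^n,\qquad\operatorname{vol}(G\cap(a+B_r))\ge r^n/K\qquad(a\in G_0,\ 0<r\le1).$$
Define $r$ by $Kr^n=(\ln m)/(4m)$. There are at least $\eta r^{-n}$ disjoint balls of radius $r$ centered in $G_0$. Each contains no sample point with probability at least $m^{-1/2}$.

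Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that all these balls are occupied is at most
$$(1-m^{-1/2})^{\eta r^{-n}}\le m^{-2}.$$
If the ball centered at $a$ is empty, apply (5) with $\ell(y)=|y-a|^2/(\operatorname{diam}G)^2$, $\sigma=n$, and the least odd $D\ge\theta\operatorname{diam}G/r$.

(b) Let $\ell(y)$ be the mean of the coordinates of $y$, and let $\sigma=2n$. The volume conditions hold because
$$[0,t^2]^n\subset G\cap\{\ell\le t^2\}\subset[0,nt^2]^n\qquad(t\le1).$$
By the union bound, the premise of (5) fails with probability at most $CmD^{-2n}$.

(c) Let $h_\gamma$ be the orthonormal Hermite polynomials for the standard normal law $\Gamma$. Put $D=\lceil\max\{r^2,\nu_r^{1/n}\}\rceil$. Let $U$ be spanned by those $h_\gamma$ whose indices all belong to $\{3D,3D+3,\dots,6D\}$.

Multiplication by the square of a coordinate changes the corresponding index only by $0$ or $\pm2$. Therefore the form $\int|y|^2u^2d\Gamma$ is diagonal in this basis of $U$, with entries $2|\gamma|+n\ge6D$.

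Since $\dim U>\nu_r$, some $u\in U$ with $\int u^2d\Gamma=1$ vanishes at all sample points outside $B_r$. Then $q=(r^2-|y|^2)u^2$ is nonnegative on the sample, and
$$\int qw\le(2\pi)^{n/2}(r^2-6D)\le-1.$$
Its degree is at most $14nD$. The three-term recurrence gives $|h_\gamma|_1\le2^{|\gamma|}$, so $|q|_1\le C^D$. ∎

**Lemma 2** (the sample controls polynomials). *There are constants $r_0,\eta_0>0$ and events $\mathcal E_m$ of probability at least $1-Ce^{-\eta m}$ on which*
$$|p|_1\le C^D\max_{x_i\in B_{r_0}}|p(x_i)|\qquad\text{for all }p\in\Pi_D,\quad1\le D\le\eta_0m^{1/n}.$$

*Proof.* By Assumption A, $P_x$ dominates a positive multiple of Lebesgue measure on a bounded set $S$ of positive volume. Choose a cube $Q$ and a radius $r_0$ with $S\subset Q\subset B_{r_0}$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that, for measurable $S'\subset Q$ and $p\in\Pi_D$,
$$\sup_Q|p|\le(4n\operatorname{vol}Q/\operatorname{vol}S')^D\sup_{S'}|p|.$$
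Put $\tau=(9n\operatorname{vol}Q/\operatorname{vol}S)^{-D}\sup_Q|p|$. Then $Q\cap\{|p|<\tau\}$ has volume at most $\operatorname{vol}S/2$. Thus $Q\cap\{p^2\ge\tau^2\}$ has probability at least a fixed $\varepsilon_0>0$.

For the stated range of $D$, all these sets belong to a class of VC dimension at most $d=(3\eta_0)^nm$. Apply the Vapnik–Chervonenkis inequality and Sauer's lemma (Devroye *et al.*, 1996, Chapters 12–13). The probability that one of the sets misses the sample is at most
$$8(em/d)^de^{-m\varepsilon_0^2/32}.$$
This is exponentially small if $\eta_0$ is small.

Finally, the classical bound on the coefficients of a polynomial bounded on an interval, applied in each variable, gives $|p|_1\le C^D\sup_Q|p|$. ∎

**Lemma 3** (reduction to polynomials). *Suppose that $\mathcal E_m$ occurs and that $N$ is separating, with $\ln m\le N\le\eta_0m^{1/n}/3$. Then (3) holds with $N$ in place of $N_m$. Moreover, for a constant $C_0$, all $r\ge1$ and all $D\ge\max\{3N,C_0r^6\}$, there is $p\in\Pi_D$ with $|f_m-wp|\le1/m$ on $B_r$.*

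*Proof.* For an expansion $f$ in (1), put
$$V=\sum_j\alpha_j+|b|,\qquad T=\max_i|f(x_i)|,\qquad\rho(u)=\sum_j\alpha_jw(x_j)u(x_j)+b\int_Guw.$$
Then $f(x)/w(x)=\rho(e^{\langle x,\cdot\rangle})$. Its Taylor polynomial of degree $D$ is
$$p_D(x)=\sum_{|\gamma|\le D}\rho(y^\gamma)\,x^\gamma/\gamma!.\tag{6}$$
Both $\sup_y|y|^lw(y)$ and $\int|y|^lw$ are at most $(Cl)^{l/2}$ for $l\ge1$. Summing the tail of the exponential series gives
$$\sup_{B_r}|f/w-p_D|\le V\sum_{l>D}(Cr^2/l)^{l/2}\le V(Cr^2/D)^{D/2},\tag{7}$$
provided $D/r^2$ exceeds a constant. Lemma 2 now yields
$$|p_{3N}|_1\le C^N\big(T+VN^{-3N/2}\big).\tag{8}$$

If $b<0$, take $q$ from Definition 2. Because $\alpha_j\ge0$,
$$|b|\le\rho(q)\le A^N\max_{|\gamma|\le N}|\rho(y^\gamma)|\le A^NN!\,|p_{3N}|_1.$$
If $b\ge0$, evaluation at a sample point in $B_{r_0}$ gives $b\le CT$. In both cases, evaluation at $x_j$ gives $\alpha_j\le T+C|b|$. Since $m\le e^N$, these bounds and (8) imply
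$$V\le(CN)^NT+(C/N)^{N/2}V.$$
For large $m$ the last term is at most $V/2$, which proves (3).

Next, $R_m(f_m)\le R_m(0)\le C$, so B(ii) gives $T\le Cm$ for $f=f_m$. Hence $V\le(CN)^N\le(CD)^{D/3}$. If $C_0$ is large, the right side of (7) is at most
$$(Cr^6/D)^{D/6}\le e^{-D}\le1/m.$$
Since $w\le1$, the assertion follows. ∎

*Proof of Theorem 1.* For compact $G$, take $N_m$ from Lemma 1(a).

For $G=\mathbb R^n$, put $r_m=m^{1/(4n)}$. By Bernstein's inequality, $\nu_{r_m}\le2mP_x\{|x|>r_m\}+C\ln m$ with probability at least $1-m^{-2}$. On this event Lemma 1(c) gives the separating degree
$$N_m=\big\lceil C\big(m^{1/(2n)}+(mP_x\{|x|>r_m\})^{1/n}\big)\big\rceil=o(m^{1/n}).$$

In either case, the Borel–Cantelli lemma shows that, with probability one, Lemma 3 applies for all large $m$. This proves (a) and the first part of (b).

By Carathéodory's theorem, we can replace $\alpha$ by a nonnegative vector with at most $1+\dim\Pi_{3N_m}$ nonzero entries, preserving $\sum_j\alpha_j$ and the restriction of $\rho$ to $\Pi_{3N_m}$. Both $V$ and $p_{3N_m}$ are unchanged, so (7) gives the second part of (b). ∎

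### A2. Proof of Consistency

Put $Z_D=\sup_{p\in\Pi_D}|R_m(\overline{wp})-R(\overline{wp})|$.

**Lemma 4** (basic inequality). *For $D\ge1$ and $t>0$,*
$$\Pr\{Z_D>C\sqrt{(D^n+t)/m}\}\le e^{-t}.\tag{9}$$
*Under the conditions of Lemma 3,*
$$R(\bar f_m)\le R_m(f_m)+Z_D+C\big(1/m+P_x\{|x|>r\}+\nu_r/m\big).\tag{10}$$

*Proof.* The truncations of the linear space $w\Pi_D$ form a VC-subgraph class of index at most $CD^n$. Its covering numbers in $L_2$ of any probability measure are therefore at most
$$(C/\varepsilon)^{CD^n},\qquad0<\varepsilon<1\tag{11}$$
(van der Vaart and Wellner, 1996, Section 2.6). By B(i), the corresponding costs are bounded and obey a bound of the same form. Dudley's entropy inequality gives $E_mZ_D\le C\sqrt{D^n/m}$, and McDiarmid's inequality then gives (9).

For (10), replace $\bar f_m$ by $\overline{wp}$ from Lemma 3 in both $R$ and $R_m$. The resulting errors are bounded by the last term of (10). Then use $R_m(\bar f_m)\le R_m(f_m)$, which follows from B(ii). ∎

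*Proof of Theorem 2.* By (9), $Z_{3N_m}\to0$ almost surely. In (10), let $m\to\infty$ and then $r\to\infty$. This gives
$$\limsup_m\,[R(\bar f_m)-R_m(f_m)]\le0.$$
As $R(\bar f_m)\ge R^*$, it remains to show that $\limsup_mR_m(f_m)\le R^*$.

Write $\mathcal Kh=\int_Gk(\cdot,y)h(y)\,dy$. The functions $\mathcal Kh$ with $h$ bounded and compactly supported are dense in $C_0(\mathbb R^n)$. Indeed, suppose a finite signed measure annihilates them. Its Gaussian convolution then vanishes almost everywhere on $G$, hence everywhere by analyticity. Taking Fourier transforms shows that the measure is zero.

Fix $\varepsilon>0$. By Assumption B, continuous compactly supported rules have risk arbitrarily close to $R^*$. We can therefore choose $h$ with $R(\mathcal Kh)<R^*+\varepsilon$. Put $\beta=\|h\|_\infty$ and
$$\phi_r=\int_{G\cap B_r}k(\cdot,y)(\beta+h(y))\,dy-\beta g.$$
These functions are uniformly bounded and converge pointwise to $\mathcal Kh$. Fix $r$ such that $R(\phi_r)<R^*+\varepsilon$.

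Partition $G\cap B_r$ into finitely many nonempty Borel sets of diameter at most $\delta$. Since $G\subset\operatorname{supp}P_x$, almost surely each is eventually within $\delta$ of a sample point. Move the nonnegative mass $\int(\beta+h)$ of each set to such a point. This produces an element of $F_m$ uniformly within $4\delta\beta\operatorname{vol}B_r$ of $\phi_r$.

For small $\delta$, the strong law of large numbers gives $\limsup_mR_m(f_m)\le R^*+2\varepsilon$. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

### A3. Proofs of the Rates

**Lemma 5** (positive cubature). *Let $P_x\ge\mu_0\operatorname{vol}$ on a unit cube $Q$, and let $N\ge1$. With probability at least $1-C\exp(-\eta\mu_0mN^{-2n})$ the following holds. For every measurable $v$ with $0<\sup_Qv\le3e^n\inf_Qv<\infty$ there are $a_j\ge0$ such that*
$$\sum_{x_j\in Q}a_jp(x_j)=\int_Qpv\qquad(p\in\Pi_N).$$
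*The constants depend only on $n$.*

*Proof.* Take $Q=[0,1]^n$ and $J=\Lambda N$, where $\Lambda$ is a large integer. Divide each axis at the points $\sin^2(\pi i/(2J))$, $0\le i\le J$. The $i$-th interval has length at least $\eta\min\{i,J+1-i\}/J^2$. For each $t$ in that interval, its length is at most $C\Delta(t)/\Lambda$, where
$$\Delta(t)=\sqrt{t(1-t)}/N+N^{-2}.$$

Put $\zeta=\eta\mu_0mJ^{-2n}$. We may assume $\zeta\ge1$, as otherwise the assertion is trivial. The probability that some product cell contains no sample point is at most
$$2^n\sum_{i_1,\dots,i_n\ge1}e^{-\zeta i_1\cdots i_n}\le Ce^{-\zeta}.$$
Assume that all cells are occupied.

On an interval, $u(t)$ equals the mean of $u$ plus the integral of $u'$ against a function bounded by $1$. Apply this in every variable on a cell $S$ with sides $s_1,\dots,s_n$. It gives
$$\operatorname{vol}(S)\operatorname{osc}_Sp\le2\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\Big(\prod_{l\in I}s_l\Big)\int_S|\partial_Ip|,$$
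where $\partial_I$ differentiates once in each variable in $I$.

The $L_1$ Markov–Bernstein inequality states that $\int_0^1\Delta|u'|\le C\int_0^1|u|$ for polynomials of degree at most $N$ (Ditzian and Totik, 1987, Chapter 8). Using it in each variable and summing over the cells, we obtain
$$\sum_S\operatorname{vol}(S)\operatorname{osc}_Sp\le2\big((1+C/\Lambda)^n-1\big)\int_Q|p|.$$

If $p\ge0$ at the sample points in $Q$, the left side bounds $\int_Q\max\{-p,0\}$. For $\Lambda$ large in terms of $n$, it follows that $\int_Qpv\ge0$. Farkas' lemma gives the weights. ∎

**Lemma 6** (polynomials reached by the cone). *Let $G=[0,1]^n$, and suppose the conclusion of Lemma 5 holds on $G$ for some $N\ge2$. For every polynomial $p$ of degree at most $N/2$ there is $f\in F_m$ with*
$$\sup_G|f-wp|\le(C/N)^{N/2}\sup_G|p|.$$

*Proof.* Let $p=\sum_\gamma d_\gamma x^\gamma$ with $\sup_G|p|=1$. Choose $h\in\Pi_N$ such that $\int_Gy^\gamma h=\gamma!\,d_\gamma$ for $|\gamma|\le N$. On $\Pi_N$, the norm $|\cdot|_1$ and the norms of $L_2(G)$ and $L_\infty(G)$ are equivalent within factors $C^N$. Hence $\sup_G|h|\le C^N\lfloor N/2\rfloor!$.

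Put $\beta=2e^{n/2}\sup_G|h|$ and apply Lemma 5 to $v=\beta w+h$. Take $\alpha_j=a_j/w(x_j)$ for $x_j\in G$, $\alpha_j=0$ otherwise, and $b=-\beta$. Then $\rho(u)=\int_Guh$ on $\Pi_N$, so the Taylor polynomial (6) of degree $N$ equals $p$. Also $V\le C\beta$.

Since $|\langle x,y\rangle|\le n$ on $G\times G$, the Taylor remainder is at most
$$V\sum_{l>N}n^l/l!\le C^N\lfloor N/2\rfloor!/N!\le(C/N)^{N/2}.\qquad∎$$

*Proof of Theorem 3.* (a) Put $N_0=\lceil m^{1/(2n)}\rceil$. Let $N^+$ be the least separating integer among $2^iN_0$, $i\ge0$. By Lemma 1(b),
$$\Pr\{N^+\ge2^iN_0\}\le C2^{-2ni}.$$
Outside an event of probability $O(1/m)$, inequality (10) therefore applies with $r=\sqrt n$ and $D=3N^+$. On the exceptional event, $R(\bar f_m)\le C$. By (9) and the Cauchy–Schwarz inequality,
$$E_mZ_{3N^+}\le C\sum_{i\ge0}\sqrt{(2^iN_0)^n/m}\;2^{-ni}\le Cm^{-1/4}.$$

Let $e_m=\inf_{f\in F_m}\sup_G|f-f^*|$, which is at most $\sup_G|f^*|$. By Jackson's theorem, $f^*/w$ is within $CN^{-s}$ of a polynomial of degree at most $N/2$. Lemmas 5 and 6 give
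$$\Pr\{e_m>CN^{-s}\}\le C\exp(-\eta mN^{-2n})\qquad(N\ge2).$$
Hence $E_me_m\le Cm^{-s/(2n)}$. Now use $R_m(f_m)\le R_m(f^*)+Ce_m$ in (10) and take expectations.

(b) Write $P_m$ for the sample mean and $\vartheta=Ez\in(0,1/2]$. For $|t|\le1$ we have $|z-t|=1-zt$.

By Lemmas 1(b), 2 and 5, we can choose deterministic integers $N$ and $N'$, both of order $m^{1/(2n)}$, with the following property. With probability at least $0.9$, Lemma 6 applies with degree $N$ and Lemma 3 applies with degree $N'$. This choice does not depend on $\vartheta$.

Let $D$ be the largest odd integer with $(2n+4)D\le N/2$. For $a\in\{0,1/D,\dots,1\}^n$, put
$$\phi_a(x)=\eta\,w(x)\,\psi_D(|x-a|^2/n),\qquad Y_a=P_m(z\phi_a).$$
By (4), a small constant $\eta$ ensures $\sum_a\phi_a\le1$ on $G$. Also by (4), $E\phi_a^2$ is of order $D^{-n}$.

Thus $\operatorname{Var}Y_a$ is of order $1/(mD^n)$. Since $D^n\le m$, the fourth central moment of $Y_a$ is at most $C(\operatorname{Var}Y_a)^2$. Hölder's inequality gives
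$$E_m|Y_a|\ge\tfrac12E_m|Y_a-E_mY_a|\ge\eta(mD^n)^{-1/2}.$$
Consequently $Y=\sum_a|Y_a|$ has mean at least $4\eta_*m^{-1/4}$, for some $\eta_*>0$ independent of $\vartheta$. Now set $\vartheta=\eta_*m^{-1/4}$. Changing one observation changes each of $Y$ and $P_mz$ by at most $2/m$, so both have variance $O(1/m)$.

The rule $\sum_a\operatorname{sign}(Y_a)\phi_a$ has empirical risk $1-Y$. By Lemma 6, $R_m(f_m)\le1-Y+1/m$. Take $p\in\Pi_{3N'}$ from Lemma 3 and put $u=1-\overline{wp}$, so that $0\le u\le2$. With probability at least $0.8$,
$$P_m(zu)\le P_mz-Y+2/m\le-2\eta_*m^{-1/4},\qquad\text{whereas}\qquad E(zu)=\vartheta Eu\ge0.\tag{12}$$

We use the local maximal inequality of Chernozhukov *et al.* (2014, Corollary 5.1). For a uniformly bounded class with uniform covering numbers at most $(C/\varepsilon)^d$ and second moments at most $2\delta$, where $\delta<1/2$, it bounds the expected supremum of $|P_m-E|$ by
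$$C\sqrt{d\,\delta\ln(1/\delta)/m}+Cd\ln(1/\delta)/m.$$
By (11), this applies with $d\le C\sqrt m$ to the class of all $zu$ of the above form with $Eu\le\delta$. For a small fixed $\delta$ and large $m$, the bound is at most $0.2\,\eta_*m^{-1/4}$.

Markov's inequality and (12) now show that $Eu>\delta$ with probability at least $0.7$. On that event,
$$R(\bar f_m)-R^*=\vartheta\,E(1-\bar f_m)\ge\vartheta(\delta-1/m).\qquad∎$$

*Proof of Theorem 4.* (a) Each event used below has probability at least $1-Cm^{-2}$. Choose $r=C\ln m$ so that $P_x\{|x|>r\}\le m^{-3}$. We may then assume $\nu_r=0$. By Lemma 1(c), Lemma 3 applies with $N=\lceil Cr^2\rceil$ and $D=\lceil Cr^6\rceil$. Lemma 4 gives
$$R(\bar f_m)\le R_m(f_m)+C(\ln m)^{3n}m^{-1/2}.\tag{13}$$

We construct a competitor in $F_m$. Membership of $f^*$ in $H_k$ means that $\int|\widehat{f^*}(\xi)|^2e^{|\xi|^2/2}d\xi<\infty$. Define $h$ by requiring that the Fourier transform of $\mathcal Kh$ be the restriction of $\widehat{f^*}$ to $\{|\xi|^2\le2\ln m\}$. By the Cauchy–Schwarz inequality,
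$$2\|h\|_\infty\le\beta:=C(\ln m)^{n/4}m^{1/2},\qquad\|f^*-\mathcal Kh\|_\infty\le C(\ln m)^{n/4}m^{-1/2}.$$
With $v=\beta+h$ we have $\mathcal Kh=\mathcal Kv-\beta g$ and $\beta/2\le v\le3\beta/2$.

Call a unit lattice cube *heavy* if its probability is at least $C_1(\ln m)^{2n+1}/m$. There are at most $m$ heavy cubes. The density varies by a bounded factor on each unit cube. So, for large $C_1$, the conclusion of Lemma 5 holds on all heavy cubes with degree $l=\lceil\ln m\rceil$.

In $\mathcal Kv-\beta g$, replace the integral over each heavy cube by its cubature formula, and omit the integral over the union $W$ of the other cubes. This defines $f\in F_m$.

Directional derivatives of $k(x,\cdot)$ of order $j$ are bounded by $j^{j/2}$. By Taylor's formula, the total cubature error is therefore at most $Cm\beta(C/l)^{l/2}\le1/m$, uniformly in $x$. Hence
$$|f-\mathcal Kh|\le1/m+2\beta\chi,\qquad\chi(x)=\int_Wk(x,y)\,dy.$$
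Since the logarithm of the density is Lipschitz, its Gaussian convolution is at most a constant times the density. Thus
$$E\chi\le CP_x(W)\le Cr^n(\ln m)^{2n+1}/m.$$

The function $\chi$ is bounded and does not depend on the sample, so Bernstein's inequality gives $P_m\chi\le C(\ln m)^{3n+1}/m$. Hoeffding's inequality gives $R_m(f^*)\le R(f^*)+C\sqrt{(\ln m)/m}$. By the Lipschitz property of the cost,
$$R_m(f_m)\le R_m(f)\le R(f^*)+C(\ln m)^{4n+1}m^{-1/2}.$$
Together with (13), this proves (a).

(b) By the Borel–Cantelli lemma, the preceding conclusions hold almost surely for all large $m$. Fix a cube $Q$. On it, $f_m=wp+o(1)$ uniformly, with $p\in\Pi_D$. Since $f^*/w$ is entire, also $f^*=wp^*+o(1)$ uniformly on $Q$, with $p^*\in\Pi_D$.

Suppose that $\sup_Q|p-p^*|\ge\varepsilon>0$ for infinitely many $m$. By Markov's inequality for derivatives of polynomials, $|p-p^*|\ge\varepsilon/2$ on a subset of $Q$ of volume at least $\eta D^{-2n}$. As $\|f^*\|_\infty<M$, the difference $|\bar f_m-f^*|$ is bounded away from zero on that subset. Hence
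$$E|\bar f_m-f^*|\ge\eta(\ln m)^{-12n}$$
infinitely often, with $\eta$ depending on $Q$ and $\varepsilon$. This contradicts (a) and the growth condition. ∎
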